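# Near-optimal scheduling strategies for ex-ante CVaR bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which each round is judged by the *Conditional Value at Risk* (CVaR) of the reward actually received, so that uncertainty about which arm will be pulled counts as risk. We call the resulting loss the *ex-ante regret*. The Thompson Sampling strategy B-CVTS of Baudry et al. (2021), which is asymptotically optimal for the usual CVaR regret, can have linear ex-ante regret. We prove that with $K$ bounded arms and a level $\alpha\le 1/2$, the minimax ex-ante regret is of order

$$\min\Big\{T,\ \ T^{3/4}\Big(\frac{\log(e/\alpha)}{\alpha}\Big)^{1/4}+\sqrt{\frac{KT\log(eT/K)}{\alpha}}\Big\},$$

up to a factor $\log K$. The upper bound is attained by a deterministic strategy that sorts its pulls by their estimated quantiles. On a fixed instance with a unique best arm, we compute the exact logarithmic constant of B-CVTS. It can exceed the optimal constant by an arbitrary factor, and scheduling exploration in advance restores optimality.

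## 1 Introduction

The CVaR is a standard criterion for risk-averse bandits (Galichet et al., 2013; Tamkin et al., 2019). Baudry et al. (2021) motivate it with an algorithm that recommends planting dates to farmers who fear a bad harvest. For a distribution $\nu$ on $[0,1]$ with cdf $F$, and $\alpha\in(0,1]$,

$$\mathrm{CVaR}_\alpha(\nu)=\max_{y\in[0,1]}\Big\{y-\frac1\alpha\mathbb E_\nu(y-X)^+\Big\}=\int_0^1\Big(1-\frac{F(y)}\alpha\Big)^+dy. \tag{1}$$

The second form holds because the expression in braces equals $\int_0^y(1-F/\alpha)$.

Consider $K\ge2$ arms $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ on $[0,1]$, with cdfs $F_k$ and CVaRs $c_k$. Write $c^\star=\max_kc_k$ and $\Delta_k=c^\star-c_k$. In round $t$ a strategy pulls $A_t$ and receives $X_t$. We denote by $N_k(t)$ the number of pulls of arm $k$ up to round $t$.

The usual regret $\mathcal R$ takes the CVaR of the chosen arm and then *averages* over the choice. It describes a farmer who is averse to bad weather but neutral to the risk in the recommendation. A farmer who commits in advance to follow the algorithm in season $t$ faces both risks, since her yield has law $\sum_k\mathbb P(A_t=k)\nu_k$. This leads to the *ex-ante regret* $\overline{\mathcal R}$:

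$$\mathcal R_{\boldsymbol\nu}(T)=\sum_{t=1}^T\big(c^\star-\mathbb E\,c_{A_t}\big),\qquad \overline{\mathcal R}_{\boldsymbol\nu}(T)=\sum_{t=1}^T\big(c^\star-\mathrm{CVaR}_\alpha(X_t)\big).$$

By (1), the CVaR is convex in the distribution. Hence $c^\star$ is still the right benchmark, and $\overline{\mathcal R}\ge\mathcal R$. We ask how small $\overline{\mathcal R}$ can be, and whether Thompson Sampling remains optimal.

**Related work.** The usual regret is well understood. Building on Riou and Honda (2020), Baudry et al. (2021) prove that B-CVTS is asymptotically optimal. Chang and Tan (2022) and Chang (2026) treat other risk functionals. The minimax rate is $\sqrt{KT/\alpha}$ up to logarithms (Wang et al., 2023). Another line of work applies the risk measure to the empirical distribution of one trajectory (Sani et al., 2012; Vakili and Zhao, 2016; Cassel et al., 2018). That criterion penalizes variation across rounds, whereas ours penalizes unpredictability in a given round.

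Two precedents are closest to our criterion. Besbes and Rieger (2026a,b) study the ex-ante CVaR of a single decision made from a training sample. They split its regret into the average regret and a nonnegative premium, which can be positive even if every selected action is optimal. Our $\overline{\mathcal R}$ is the cumulative bandit version of their regret. Vakili et al. (2019) study the mean-variance analogue of $\overline{\mathcal R}$. They prove logarithmic instance-dependent bounds, and state that linear worst-case regret is unavoidable.

Our methods are related to work on stable allocations. Kalvit and Zeevi (2021) show that the pull fractions of Thompson Sampling need not concentrate at a tie. Chen and Lu (2026) prove that the worst-case regret times the worst-case standard deviation of the pull counts is $\Omega(T^{3/2})$. They approach this bound by enlarging the UCB bonus, an idea we use, and Wang et al. (2026) attain the product $O(T^{3/2}\log K)$. Stable counts do not suffice here: uniformly random play has very stable counts, yet it can have linear ex-ante regret when all arms are optimal.

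Replicable algorithms (Impagliazzo et al., 2022; Esfandiari et al., 2023; Deb and Banerjee, 2026) use a shared random seed, typically to place thresholds. The seed is itself a source of risk for us, and we replace it with the position of the round in a batch.

**Remark 1.** The proof of the linear lower bound in Vakili et al. (2019, Section 3.3) flips the decisions on a set of rounds that depends on the instance. It then applies a two-point bound that requires the same strategy on both instances. This cannot be repaired: Appendix E.2 gives regret $O(T^{3/4})$ for their criterion, uniformly over a class containing their instances.

**Contributions.** Theorems 1 and 2 determine the minimax ex-ante regret within a factor $\log K$, for $\alpha\le1/2$ and $T\ge K$. For fixed $K$ they give the exact order in both $T$ and $\alpha$. The $T^{3/4}$ term carries no power of $K$, because only a one-dimensional summary of the chosen arm needs to be predictable. Theorem 3 shows that B-CVTS has linear ex-ante regret on an instance where its usual regret is zero. Theorem 4 gives its exact constant when the best arm is unique, and shows that a scheduled variant attains the optimal one.

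## 2 Scheduling Algorithms

**Notations.** We assume $T\ge3$ and write $L=\log T$, $\ell=\log(e/\alpha)$ and $\varepsilon(x)=\sqrt{L/(\alpha x)}$. The empirical cdf and the empirical CVaR of the first $n$ rewards of arm $k$ are $F_{k,n}$ and $\hat c_{k,n}$. We set $F^{-1}(\beta)=\inf\{y:F(y)\ge\beta\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

We recall B-CVTS. In each round and for each arm, it puts $\mathrm{Dir}(1,\dots,1)$ weights on the observed rewards and on one extra point at $1$. The CVaR of this distribution is the index of the arm, and the arm with the largest index is pulled.

**S-CVUCB.** By (1), mixing arms costs nothing when they share an $\alpha$-quantile. Sorted-CVaR-UCB therefore aims to make the quantile of the arm pulled in round $t$ predictable. Given $h\in(0,1]$, it uses the decreasing bonus

$$b(x)=40\,\varepsilon(x)+h\log(T/x),\qquad x>0.$$

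A level descends in steps of $h$. At each step, every arm requests enough pulls to bring its optimistic index down to the level. The pulls are labelled with empirical quantiles and executed in sorted order.

> **Algorithm 1: S-CVUCB**
>
> **Input:** $\alpha$, $T$, $K$, $h$.
>
> **Init.:** Pull each arm $m_0=\lceil L/\alpha\rceil$ times, in a fixed order. Set $N_{k,0}=m_0$.
>
> **For** batches $j=1,2,\dots$, until $T$ pulls have been made:
> 1. Set $v_j=1+b(m_0)-jh$.
> 2. For each $k$, set $N_{k,j}=\min\{n\ge N_{k,j-1}:\ \hat c_{k,N_{k,j-1}}+b(n)\le v_j\}$.
> 3. For each $k$, create $m=N_{k,j}-N_{k,j-1}$ pulls of arm $k$. Give the $i$-th one the label $F_{k,N_{k,j-1}}^{-1}\big(\alpha(1-h+hi/m)\big)$.
> 4. Execute all these pulls in increasing order of label, breaking ties by arm number.

The levels $v_j$ are deterministic, so the requests of different arms are independent. The logarithmic term in $b$ limits the sensitivity of a request to estimation error. Spreading the labels over several quantiles keeps the order stable even when the $\alpha$-quantile is not unique.

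**P-CVTS.** Planned-CVTS runs an internal copy of B-CVTS. It forecasts the samples that the copy will need and collects them at fixed dates. Feeding a base algorithm from queues is a device from delayed feedback (Joulani et al., 2013). Let $N'_k(s)$ be the number of requests for arm $k$ in the first $s$ steps of the copy.

> **Algorithm 2: P-CVTS**
>
> **Init.:** One empty first-in-first-out queue per arm. Set $t_j=2^{j^2}$ for $j>K$.
>
> **Planned rounds.** Round $t_j$ is followed by $K$ blocks of $j^2$ rounds. In the first $m_{k,j}=\min\{j^2,\lfloor 2N'_k(t_j/2)/j\rfloor\}$ rounds of block $k$, pull arm $k$ and put the rewards in its queue.
>
> **Ordinary rounds (all others).** Serve the requests of the copy from the queues until it requests an arm whose queue is empty. Pull that arm and give the reward to the copy.

At most $j^4\le t_j/2$ planned rounds precede $t_j$, so $N'_k(t_j/2)$ is known when it is needed.

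## 3 Regret Analysis

### 3.1 Lower bounds on the ex-ante regret

For a given strategy, let $r$ and $\bar r$ be the suprema of $\mathcal R_{\boldsymbol\nu}(T)$ and $\overline{\mathcal R}_{\boldsymbol\nu}(T)$ over all $K$-armed instances on $[0,1]$.

**Theorem 1 (Lower bounds).** *Let $\alpha\le1/2$ and $T\ge K$. Every strategy satisfies*

$$\bar r\gtrsim\min\Big\{T,\ \frac{T^{3/2}\sqrt{\ell/\alpha}}{r}\Big\} \tag{2}$$

*and*

$$\bar r\gtrsim\min\Big\{T,\ T^{3/4}(\ell/\alpha)^{1/4}+\sqrt{KT\log(eT/K)/\alpha}\Big\}. \tag{3}$$

Inequality (2) is the counterpart of the trade-off of Chen and Lu (2026). It shows that every strategy with worst-case usual regret $O(\sqrt{T/\alpha})$ has linear worst-case ex-ante regret. The proof is in Appendix D.

### 3.2 Regret guarantees for S-CVUCB, B-CVTS and P-CVTS

Our main result is the following bound, proved in Appendix B.

**Theorem 2 (Regret of S-CVUCB).** *For all $\alpha,h\in(0,1]$ and all distributions on $[0,1]$, S-CVUCB satisfies*

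$$\mathcal R_{\boldsymbol\nu}(T)\lesssim hT\log K+\sqrt{\frac{KTL}\alpha},$$

$$\overline{\mathcal R}_{\boldsymbol\nu}(T)\lesssim hT\log K+\sqrt{\frac{KTL}\alpha}+\frac1h\sqrt{\frac{\ell T}{\alpha}}+\frac{\sqrt{\ell KL}}{\alpha h^2}.$$

*In particular, $h=\min\{1,(\ell/(\alpha T))^{1/4}\}$ gives*

$$\overline{\mathcal R}_{\boldsymbol\nu}(T)\lesssim T^{3/4}(\ell/\alpha)^{1/4}\log K+\sqrt{KT\log T/\alpha}. \tag{4}$$

Since $\overline{\mathcal R}\le T$ and $\log T\le\log(eT/K)+\log K$, the bounds (3) and (4) determine the minimax regret within a factor $O(\log K)$. They match up to universal constants when $\sqrt T\log T\le K\le T^{0.9}$. For fixed $K$, varying $h$ between $\sqrt{KL/(\alpha T)}$ and $(\ell/(\alpha T))^{1/4}$ shows that (2) is also tight.

We now turn to Thompson Sampling. The next two results are proved in Appendix C.

**Theorem 3 (Linear regret of B-CVTS).** *Let $\alpha\le1/2$. Let one arm always pay $1/2$, and let a second arm pay $0$ with probability $\alpha/2$ and $1$ otherwise. Then B-CVTS has $\mathcal R_{\boldsymbol\nu}(T)=0$ and $\liminf_T\overline{\mathcal R}_{\boldsymbol\nu}(T)/T>0$.*

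Call an instance *regular* if its arms are continuous distributions on $[0,1]$ and its best arm, say arm 1, is unique. For $k\ne1$, define as in Baudry et al. (2021)

$$\mathcal K_k=\inf\{\mathrm{KL}(\nu_k,\nu'):\ \nu'\text{ continuous on }[0,1],\ \mathrm{CVaR}_\alpha(\nu')\ge c^\star\}.$$

**Theorem 4 (Exact constants).** *Let $\alpha<1$ and let $\boldsymbol\nu$ be regular.*

*(a) If $\nu_1$ has a unique $\alpha$-quantile $y^\star$, then B-CVTS satisfies*

$$\lim_{T\to\infty}\frac{\overline{\mathcal R}_{\boldsymbol\nu}(T)}{\log T}=\sum_{k\ne1}\frac{\Gamma_k}{\mathcal K_k},\qquad\text{where }\ \Gamma_k=c^\star-y^\star+\frac1\alpha\mathbb E_{\nu_k}(y^\star-X)^+.$$

*(b) P-CVTS satisfies $\lim_T\overline{\mathcal R}_{\boldsymbol\nu}(T)/\log T=\sum_{k\ne1}\Delta_k/\mathcal K_k$. No smaller lower limit is possible for a strategy whose ex-ante regret is $o(T^\beta)$ for all $\beta>0$ on all regular instances.*

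By (1), $\Gamma_k\ge\Delta_k$, with equality exactly when $y^\star$ is an $\alpha$-quantile of $\nu_k$. In the setting of (a), B-CVTS is therefore optimal only when all arms share the quantile of the best arm.

### 3.3 Technical challenges and tools

**The premium.** We first write the premium of Besbes and Rieger (2026a) as an integral over thresholds.

**Lemma 1.** *For any strategy, $\mathbb E\,c_{A_t}-\mathrm{CVaR}_\alpha(X_t)=\int_0^1\pi_t(y)\,dy$, where*

$$\pi_t(y)=\frac1\alpha\min\big\{\mathbb E(F_{A_t}(y)-\alpha)^+,\ \mathbb E(\alpha-F_{A_t}(y))^+\big\}.$$

*Proof.* The cdf of $X_t$ is $\mathbb EF_{A_t}$. Use (1) and the identity $\mathbb EZ^+-(\mathbb EZ)^+=\min\{\mathbb EZ^+,\mathbb EZ^-\}$ with $Z=\alpha-F_{A_t}(y)$. ∎

Thus, for each $y$, only one bit needs to be predictable: whether the quantile of the pulled arm lies below $y$.

**Estimation.** The requests and the labels depend on the empirical cdf only through its truncation at $\alpha$. For real $m>0$, let

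$$D_{k,m}(y)=\frac1\alpha\sup_{n\ge m}\big|F_{k,n}(y)\wedge\alpha-F_k(y)\wedge\alpha\big|,\qquad D_{k,m}=\int_0^1D_{k,m}(y)\,dy.$$

By (1), $|\hat c_{k,n}-c_k|\le D_{k,m}$ for all $n\ge m$.

**Lemma 2.** *Both $D=D_{k,m}(y)$ and $D=D_{k,m}$ satisfy $\mathbb E\exp(\alpha mD^2/4)\le3$.*

**The schedule.** Let $M_{k,j}(y)$ be the number of pulls of arm $k$ in batch $j$ with label at most $y$. Set

$$\tau_j(y)=\sum_k\big(N_{k,j-1}+M_{k,j}(y)\big),\qquad \tau_0(1)=Km_0.$$

Batch $j$ ends at round $\tau_j(1)$. Because it is sorted, its labels at most $y$ occupy exactly the rounds in $(\tau_{j-1}(1),\tau_j(y)]$. The bit is therefore predictable except near these endpoints, each of which is a sum of $K$ independent terms.

**Lemma 3.** *Assume $Km_0\le T$. There are a deterministic integer $J$ and an event $G$, with $\mathbb P(G^c)\le39/T^2$, on which $\tau_J(1)\ge T$. Moreover, there are deterministic numbers $\bar\tau_j(y)$ and $\sigma_j\ge1$ such that, for $1\le j\le J$, $y\in[0,1]$ and $x\ge0$,*

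$$\mathbb P\big(G,\ |\tau_j(y)-\bar\tau_j(y)|\ge x\big)\le3e^{-x^2/\sigma_j^2},\qquad \sum_{j=1}^J\sigma_j\lesssim\frac{\sqrt{T/\alpha}}h+\frac{\sqrt{KL}}{\alpha h^2}+\sqrt K\,L.$$

Lemma 2 is proved in Appendix E.1 and Lemma 3 in Appendix B.1.

## 4 Illustration

We illustrate Theorem 4 with an exact computation. Let the yield of one planting date be uniform on $[0,1]$. Let a steadier but slightly worse date have yield uniform on $[\alpha/2-w,\alpha/2]$, with $0<w\le\alpha/2$. Then $y^\star=\alpha$ and

$$\Delta_2=w\Big(1-\frac\alpha2\Big),\qquad\Gamma_2=\frac{1-\alpha}2+\frac w{2\alpha}.$$

For $\alpha=20\%$ and $w=0.02$, the ex-ante regret of B-CVTS is asymptotically $25$ times that of P-CVTS. The ratio is unbounded as $w\to0$. To first order, both strategies try the second date equally often. Under B-CVTS, however, each farmer has a small chance of being the one who tries it, and that event falls entirely within her worst $\alpha$-fraction of outcomes.

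**Perspectives.** We have not determined whether the factor $\log K$ in (4) can be removed, or whether one strategy can achieve both (4) and the constant of Theorem 4(b). For general spectral risk measures the relevant summary of an arm is a whole quantile function, and the dependence on $K$ may change.

## A Notations for the proofs

**Reward streams.** Each arm has its own independent infinite i.i.d. stream, and its $n$-th pull returns the $n$-th element. We define the batches of S-CVUCB for all $j$, ignoring the horizon. Then $N_{k,j}$ and $M_{k,j}(y)$ depend only on stream $k$.

**Sub-Gaussian norm.** We use the norm $\|Z\|=\inf\{s>0:\mathbb Ee^{Z^2/s^2}\le3\}$. It gives $\mathbb P(|Z|\ge x)\le3e^{-x^2/\|Z\|^2}$. For independent $Z_k$ (Vershynin, 2018, Proposition 2.6.1 and Lemma 2.6.8),

$$\Big\|\sum_k(Z_k-\mathbb EZ_k)\Big\|^2\lesssim\sum_k\|Z_k\|^2. \tag{5}$$

**Binary divergence.** We use $\frac{(a-p)^2}{2\max(a,p)}\le\mathrm{kl}(a,p)\le\frac{(a-p)^2}{p(1-p)}$.

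**Safe and risky arms.** Let $\alpha\le1/2$. A *safe* arm always pays $1/2$. For $|\theta|\le1/4$, the *risky* arm $\nu^\theta$ pays $0$ with probability $\alpha(1/2-\theta)$ and $1$ otherwise. Its CVaR is $1/2+\theta$, and $\mathrm{KL}(\nu^\theta,\nu^{\theta'})\le8\alpha(\theta-\theta')^2$.

In an instance made of such arms, let $q_t$ be the probability that $A_t$ is safe. For $y\in[1/2,1)$, the two expectations in Lemma 1 are at least $q_t/2$ and $(1-q_t)\alpha/4$. Hence

$$\mathbb E\,c_{A_t}-\mathrm{CVaR}_\alpha(X_t)\ge\tfrac18\min\{q_t/\alpha,\ 1-q_t\}. \tag{6}$$

## B Proof of Theorem 2: analysis of S-CVUCB

If $Km_0>T$, then $T\lesssim\sqrt{KTL/\alpha}$ and there is nothing to prove. We assume $Km_0\le T$. In particular $K\le T$, $1/\alpha\le T$ and $Km_0\lesssim\sqrt{KTL/\alpha}$.

### B.1 Proof of Lemma 3

**Ideal counts.** The function $b$ is a decreasing bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $\varphi$ satisfies $\varphi'=-s(\varphi)$, where

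$$s(x)=\frac{x}{h+20\varepsilon(x)}.$$

The function $s$ is increasing, with $s(2x)\le3s(x)$ and $s(x)\le x/h$. Define $n_{k,j}=\varphi(v_j-c_k)$. Then $n_{k,0}\le m_0$ and

$$n_{k,j-1}\le n_{k,j}\le e\,n_{k,j-1},\qquad n_{k,j}-n_{k,j-1}\le h\,s(n_{k,j}). \tag{7}$$

Let $J$ be the first index with $\sum_kn_{k,J}\ge2T$. Then $J\ge1$ and $\sum_kn_{k,J}\le6T$. Applying this to an optimal arm gives

$$v_J-c^\star\ge b(6T)\ge-2h. \tag{8}$$

Since $b(m_0)\le40+hL$, it follows that $J\le41/h+L+2$.

**Good event.** Let $G_k$ be the event that $|\hat c_{k,n}-c_k|\le4\varepsilon(n)$ for all $n\le13T$, and let $G=\bigcap_kG_k$. By Lemma 2, $\mathbb P(G^c)\le13KT\cdot3T^{-4}\le39/T^2$.

Put $\hat n_{k,j}=\varphi(v_j-\hat c_{k,N_{k,j-1}})$, so that $N_{k,j}=m_0\vee\max_{1\le i\le j}\lceil\hat n_{k,i}\rceil$. We claim that on $G_k$, for $1\le j\le J$,

$$\tfrac12n_{k,j}\le\hat n_{k,j}\le2n_{k,j},\qquad \tfrac12n_{k,j}\le N_{k,j}\le m_0\vee(2n_{k,j}+1). \tag{9}$$

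The second statement holds at $j=0$. Suppose it holds at $j-1$. Then $n_{k,j}/(2e)\le N_{k,j-1}\le13T$, so

$$|\hat c_{k,N_{k,j-1}}-c_k|\le4\sqrt{2e}\,\varepsilon(n_{k,j})\le10\,\varepsilon(n_{k,j}).$$

Both $b(x/2)-b(x)$ and $b(x)-b(2x)$ exceed $11\varepsilon(x)$. This proves the first statement at $j$, and the second follows. In particular, $\tau_J(1)=\sum_kN_{k,J}\ge T$ on $G$.

**Fluctuations of one arm.** Work on $G_k$, fix $1\le j\le J$, and write $n=n_{k,j}$. Let $i$ maximize $\hat n_{k,i}$ over $1\le i\le j$. By (9), $2n_{k,i}\ge\hat n_{k,i}\ge\hat n_{k,j}\ge n/2$. Hence

$$N_{k,j-1}\ge N_{k,i-1}\ge n/(8e)\ge n/22.$$

By the mean value theorem, $|\hat n_{k,i}-n_{k,i}|$ and $|\hat n_{k,j}-n|$ are both at most $3s(n)D_{k,n/22}$. Since $n_{k,i}\le n$ and $\hat n_{k,i}\ge\hat n_{k,j}$, the same bound holds for $|\hat n_{k,i}-n|$. Therefore

$$|N_{k,j}-(m_0\vee n_{k,j})|\le1+3s(n)D_{k,n/22}. \tag{10}$$

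For $j=0$ the left side is zero.

Let $\chi(z)=\big((z\wedge\alpha)/\alpha-1+h\big)^+/h\in[0,1]$ and $m=N_{k,j}-N_{k,j-1}$. The definition of the labels gives $M_{k,j}(y)=\lfloor m\,\chi(F_{k,N_{k,j-1}}(y))\rfloor$. Put $d=(m_0\vee n_{k,j})-(m_0\vee n_{k,j-1})$. By (7), $d\le hs(n)$, so

$$|M_{k,j}(y)-d\,\chi(F_k(y))|\le1+|m-d|+s(n)D_{k,n/22}(y). \tag{11}$$

Now define

$$Z_k=\mathbf 1_{G_k}\Big(N_{k,j-1}+M_{k,j}(y)-(m_0\vee n_{k,j-1})-d\,\chi(F_k(y))\Big).$$

The function $\psi(x)=s(x)/\sqrt{\alpha x}$ is increasing. Combining (11), inequality (10) at $j$ and $j-1$, and Lemma 2 gives $\|Z_k\|\lesssim1+\psi(n_{k,j})$.

The $Z_k$ are independent. On $G$, the time $\tau_j(y)$ equals $\sum_kZ_k$ plus a constant. By (5), the tail bound of Lemma 3 holds with

$$\sigma_j=C\sqrt K+C\Big(\sum_k\psi(n_{k,j})^2\Big)^{1/2}$$

for a universal constant $C\ge1$.

**Summing over batches.** For $1\le i<J$ we have $b(n_{k,J-i})-b(n_{k,J})=ih$. One of the two terms of $b$ accounts for at least half of this difference. Thus

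$$n_{k,J-i}\le e^{-i/2}n_{k,J}\qquad\text{or}\qquad n_{k,J-i}\le\frac{6400L}{\alpha h^2i^2}.$$

We use $\psi(x)\le\sqrt{x/\alpha}/h$ in the first case and $\psi(x)\le x/(20\sqrt L)$ in the second. This gives

$$\psi(n_{k,J-i})\le e^{-i/4}\frac{\sqrt{n_{k,J}/\alpha}}h+\frac{320\sqrt L}{\alpha h^2i^2}.$$

For $i=0$ the first term alone is an upper bound. Take Euclidean norms over $k$, sum over $i$, and use $\sum_kn_{k,J}\le6T$:

$$\sum_{j=1}^J\sigma_j\lesssim J\sqrt K+\frac{\sqrt{T/\alpha}}h+\frac{\sqrt{KL}}{\alpha h^2}.$$

The bound on $J$ completes the proof. ∎

### B.2 Upper bound on the usual regret

By (8), $\Delta_k\le b(n_{k,J})+2h$. On $G$, (9) gives $N_k(T)\le m_0+2n_{k,J}$. Hence

$$\mathcal R_{\boldsymbol\nu}(T)\le T\,\mathbb P(G^c)+Km_0+2\sum_kn_{k,J}\big(b(n_{k,J})+2h\big).$$

Let $S=\sum_kn_{k,J}\in[2T,6T]$. By concavity,

$$\sum_kn_{k,J}\,\varepsilon(n_{k,J})\le\sqrt{KSL/\alpha},\qquad \sum_kn_{k,J}\log\frac T{n_{k,J}}\le S\log K.$$

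This proves the first bound of Theorem 2.

### B.3 Upper bound on the premium

By Lemma 1, it remains to bound $\sum_t\pi_t(y)$ uniformly in $y$. The initial rounds are deterministic and contribute nothing. Fix $y$ and $t>Km_0$. Let $\xi_t$ be the indicator that the label of round $t$ is at most $y$. If round $t$ pulls arm $k$ in batch $j$, put $\varepsilon_t=\varepsilon(N_{k,j-1})$.

**From quantiles to labels.** Let $H$ be the event that, for all $k$ and all $m_0\le n\le13T$,

$$D_{k,n}(y)\le4\varepsilon(n)\qquad\text{and}\qquad\Big[F_{k,n}(y)<\alpha\ \Rightarrow\ F_k(y)\le\alpha\big(1+11\varepsilon(n)\big)\Big].$$

Note that $\varepsilon(n)\le1$. If $F_k(y)=\alpha(1+z)$ with $z>11\varepsilon(n)$, Chernoff's bound gives

$$\mathbb P(F_{k,n}(y)<\alpha)\le\exp\Big(-\frac{\alpha nz^2}{2(1+z)}\Big)\le T^{-4}.$$

Together with Lemma 2, this yields $\mathbb P(H^c)\le52/T^2$.

If $\xi_t=0$, the empirical cdf used for the label is below $\alpha$ at $y$. If $\xi_t=1$, it is at least $\alpha(1-h)$ at $y$. Therefore, on $G\cap H$,

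$$(F_{A_t}(y)-\alpha)^+\le\xi_t+11\alpha\varepsilon_t,\qquad(\alpha-F_{A_t}(y))^+\le\alpha(1-\xi_t)+\alpha h+4\alpha\varepsilon_t.$$

It follows that

$$\pi_t(y)\le\min\Big\{\frac{\mathbb P(\xi_t=1)}\alpha,\ \mathbb P(\xi_t=0)\Big\}+h+11\,\mathbb E[\varepsilon_t\mathbf 1_G]+\frac{91}{\alpha T^2}. \tag{12}$$

On $G$, (7) and (9) give $N_{k,j}\le12N_{k,j-1}$. The $n$-th pull of an arm therefore has $\varepsilon_t\le4\varepsilon(n)$, and so $\sum_t\varepsilon_t\le8\sqrt{KTL/\alpha}$. Summed over $t$, the last three terms of (12) are $\lesssim hT+\sqrt{KTL/\alpha}$.

**Predictability of the labels.** On $G$,

$$\xi_t=\sum_{j=1}^J\big(\mathbf 1\{t\le\tau_j(y)\}-\mathbf 1\{t\le\tau_{j-1}(1)\}\big).$$

Let $z_t$ be the deterministic integer obtained by replacing each $\tau$ with $\bar\tau$, where $\bar\tau_0(1)=Km_0$. If $z_t=0$, then $\mathbb P(\xi_t=1)=\mathbb P(\xi_t\ne z_t)$. Otherwise $\mathbb P(\xi_t=0)\le\mathbb P(\xi_t\ne z_t)$. The minimum in (12) is thus at most $\min\{1,\mathbb P(\xi_t\ne z_t)/\alpha\}$.

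On $G$, the event $\xi_t\ne z_t$ forces $|\tau-\bar\tau|\ge|t-\bar\tau|$ for some $\tau\in\{\tau_j(y),\tau_j(1)\}$ with $1\le j\le J$. For each of these times,

$$\sum_t\min\Big\{1,\frac3\alpha e^{-(t-\bar\tau)^2/\sigma_j^2}\Big\}\lesssim\sigma_j\sqrt\ell.$$

By Lemma 3 and a union bound, the minima in (12) sum to at most a constant times

$$\frac{T\,\mathbb P(G^c)}\alpha+\sqrt\ell\sum_j\sigma_j\ \lesssim\ 1+\frac{\sqrt{\ell T/\alpha}}h+\frac{\sqrt{\ell KL}}{\alpha h^2}+\sqrt{\ell K}\,L.$$

The last term is at most $\sqrt{KTL/\alpha}$, because $\ell\le1/\alpha$ and $L\le T$. This proves the second bound of Theorem 2.

Substituting $h$ gives (4) when $\ell\le\alpha T$. Otherwise (4) follows from $\overline{\mathcal R}\le T$. ∎

## C Proofs of Theorems 3 and 4: analysis of Thompson Sampling

### C.1 Proof of Theorem 3

The instance consists of a safe arm and the risky arm $\nu^0$. Both have CVaR $1/2$, so $\mathcal R=0$. By (6), it suffices to show that $q_t$ stays away from $0$ and $1$ for large $t$. In this subsection, constants may depend on $\alpha$.

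**The indices.** Let $p=\alpha/2$, and let $a_n$ be the number of zeros among the first $n$ risky rewards. The total Dirichlet weight of these zeros is distributed as the $a_n$-th order statistic of $n$ uniform variables (it is zero if $a_n=0$). Given the rewards, the risky index thus exceeds $1/2$ with probability $u_n=\mathbb P(\mathrm{Bin}(n,p)\ge a_n\mid a_n)$. Otherwise it is almost surely below $1/2$.

The safe index is always at least $1/2$. After $m\ge1$ safe pulls, it equals $1/2$ with probability $1-\alpha^m\ge1/2$.

The inequalities of Zubkov and Serov (2013) imply that, for integers $0\le a\le n$, both $\mathbb P(\mathrm{Bin}(n,p)\ge a)$ and $\mathbb P(\mathrm{Bin}(n,p)\le a)$ are at least $\Phi\big(-\sqrt{2n\,\mathrm{kl}(a/n,p)}\big)$, where $\Phi$ is the standard normal cdf. So, for some constant $\gamma\ge1$, both are at least

$$\gamma^{-1}\exp\big(-\gamma(a-np)^2/(n+1)\big). \tag{13}$$

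**A typical stream.** Let $E$ be the event that, for all $n<t$,

$$\frac{(a_n-np)^2}{n+1}\le M+\frac1{2\gamma}\log\frac t{n+1}.$$

By Hoeffding's maximal inequality, a violation with $2^i\le t/(n+1)<2^{i+1}$ has probability at most $2e^{-M}2^{-i/(2\gamma)}$. Hence $\mathbb P(E)\ge1/2$ for a large constant $M$. On $E$, (13) gives $u_n\ge c\sqrt{(n+1)/t}$.

Condition on a stream in $E$. For $m\le t$, the expected number of rounds needed to make $m$ risky pulls is at most

$$1+\sum_{n<m}\frac2{u_n}\le1+C\sqrt{tm},$$

where the $1$ accounts for the first safe pull. Take $m=\lfloor\eta t\rfloor$ for a small constant $\eta$, so that this is at most $(t-1)/2$ for large $t$.

**Conclusion.** By Markov's inequality, with probability at least $1/4$ the event $E$ holds and the risky arm has $n\ge m$ pulls before round $t$. In that case $|a_n-np|\le C\sqrt{n+1}$, so $a_n\ge1$ for large $t$. Applying (13) at $a_n$ and $a_n-1$ bounds both $u_n$ and $1-u_n$ below by a positive constant.

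Finally, an unpulled safe arm has index $1$. It is still unpulled at round $t$ only if the first $t-2$ risky rewards equal $1$, and the probability of this tends to zero. Hence $q_t$ and $1-q_t$ are both bounded below. ∎

### C.2 Proof of Theorem 4

We use Theorem 3 of Baudry et al. (2021): for continuous arms on $[0,1]$, B-CVTS satisfies

$$\mathcal R_{\boldsymbol\nu}(T)\le\sum_{k:\Delta_k>0}\frac{\Delta_k\log T}{\mathcal K_k}+o(\log T). \tag{14}$$

**Pull counts.** Fix $k\ne1$. We have $\mathcal K_k>0$ by (1) and Pinsker's inequality. We have $\mathcal K_k<\infty$ because $c^\star<1$, so a suitable mixture of $\nu_k$ with a law concentrated near $1$ is feasible. The infimum is unchanged if its constraint is made strict: mixing a little mass above the $\alpha$-quantile into $\nu'$ raises its CVaR at a vanishing cost in divergence.

Consider a strategy with $\mathcal R=o(T^\beta)$ for all $\beta>0$ on all regular instances. We follow Lai and Robbins (1985). Form $\boldsymbol\nu'$ by replacing $\nu_k$ with a continuous $\nu'$ whose CVaR exceeds $c^\star$, with $I=\mathrm{KL}(\nu_k,\nu')<\infty$. Let $\Lambda_n$ be the log-likelihood ratio of the first $n$ rewards of arm $k$. Fix $\eta\in(0,1)$ and let $m=(1-\eta)\log T/I$. Then

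$$\mathbb P_{\boldsymbol\nu}(N_k(T)\le m)\le\mathbb P_{\boldsymbol\nu}\Big(\max_{n\le m}\Lambda_n>(1-\tfrac\eta2)\log T\Big)+T^{1-\eta/2}\,\mathbb P_{\boldsymbol\nu'}(N_k(T)\le m).$$

The first term tends to zero by the strong law of large numbers. The second tends to zero by Markov's inequality applied to $T-N_k(T)$. Hence

$$\mathbb E\big(1/\mathcal K_k-N_k(T)/\log T\big)^+\to0.$$

Since $\overline{\mathcal R}\ge\mathcal R$, this proves the lower bound in (b). Combined with (14), it shows that under B-CVTS

$$N_k(T)/\log T\to1/\mathcal K_k\quad\text{in }L^1,\qquad k\ne1. \tag{15}$$

**Part (a).** By (15) and monotonicity, every arm is pulled infinitely often almost surely. Given $n$ rewards of arm $k$, the randomly weighted cdf at $y$ has mean within $1/(n+1)$ of $F_{k,n}(y)$ and variance at most $1/(n+2)$. By (1) and the Glivenko–Cantelli theorem, the index of arm $k$ converges in probability to $c_k$. Thus $p_{k,t}=\mathbb P(A_t=k)\to0$ for $k\ne1$.

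Let $g_k(y)=y-\mathbb E_{\nu_k}(y-X)^+/\alpha$, and let $y_t$ maximize $\sum_kp_{k,t}g_k$ on $[0,1]$. This function converges uniformly to $g_1$, whose only maximizer is $y^\star$. So $y_t\to y^\star$. By (1),

$$\sum_{k\ne1}p_{k,t}\big(c^\star-g_k(y_t)\big)\le c^\star-\mathrm{CVaR}_\alpha(X_t)\le\sum_{k\ne1}p_{k,t}\big(c^\star-g_k(y^\star)\big).$$

Both sides equal $\sum_{k\ne1}p_{k,t}(\Gamma_k+o(1))$. Summing over $t$ and using (15) proves (a).

**Part (b).** The internal copy reads each stream in order, so it is distributed as B-CVTS, and $N'_k$ satisfies (15). It has made at most $t$ steps by round $t$.

For $k\ne1$, put $\bar m_{k,j}=\min\{j^2,\lfloor2j\log 2/\mathcal K_k\rfloor\}$. By (15), $\mathbb E|m_{k,j}-\bar m_{k,j}|=o(j)$. Since $\log t_j=j^2\log2$, the number $P_k(t)$ of planned pulls of arm $k$ up to round $t$ satisfies $P_k(t)/\log t\to1/\mathcal K_k$ in $L^1$.

Let $O_k(T)$ be the number of ordinary pulls of arm $k$. Its queue is empty at the last such pull, so

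$$O_k(T)\le\max_{t\le T}\big(N'_k(t)-P_k(t)\big)^+.$$

Both $N'_k$ and $P_k$ are nondecreasing. For any integer $d\ge1$, the right side is therefore at most

$$\max_{0\le i<d}\Big(N'_k\big(\lfloor T^{(i+1)/d}\rfloor\big)-P_k\big(\lfloor T^{i/d}\rfloor\big)\Big)^+.$$

Divided by $\log T$, this converges in $L^1$ to $1/(d\,\mathcal K_k)$. As $d$ is arbitrary, $\mathbb EO_k(T)=o(\log T)$.

Define a deterministic sequence of arms as follows. For $k\ne1$, set $\bar A_t=k$ in the first $\bar m_{k,j}$ rounds of block $k$ after $t_j$. Set $\bar A_t=1$ in all other rounds. Then

$$\sum_{t\le T}\mathbb P(A_t\ne\bar A_t)\le\sum_{k\ne1}\Big(\mathbb EO_k(T)+\sum_{j:\,t_j\le T}\mathbb E|m_{k,j}-\bar m_{k,j}|\Big)=o(\log T).$$

By (1), $|\mathrm{CVaR}_\alpha(X_t)-c_{\bar A_t}|\le\mathbb P(A_t\ne\bar A_t)/\alpha$. Hence

$$\overline{\mathcal R}_{\boldsymbol\nu}(T)=\sum_{t\le T}\Delta_{\bar A_t}+o(\log T)=\sum_{k\ne1}\frac{\Delta_k\log T}{\mathcal K_k}+o(\log T).\qquad∎$$

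## D Proof of Theorem 1

We use the safe and risky arms of Appendix A. Data processing and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ give

$$P(E)\ge\tfrac12\quad\Longrightarrow\quad Q(E)\ge\tfrac14e^{-2\mathrm{KL}(P,Q)}. \tag{16}$$

### D.1 The trade-off

We use a crossing argument, in the spirit of Impagliazzo et al. (2022). Let one arm be $\nu^\theta$ and all others be safe. The probability $q_t(\theta)$ of a safe pull is a polynomial in $\theta$, hence continuous.

Put $\delta=8r/T>0$. If $\delta>1/4$, then $\bar r\ge r>T/32$ and (2) holds. Otherwise, the definition of $r$ gives

$$\sum_t\big(1-q_t(-\delta)\big)\le T/8,\qquad \sum_tq_t(\delta)\le T/8.$$

So at least $T/2$ rounds satisfy $q_t(-\delta)>1/2>q_t(\delta)$. If at least $T/4$ of them have $q_t(\delta)\ge\alpha/11$, then (6) gives $\bar r\ge T/352$, and (2) holds.

Otherwise, at least $T/4$ of them have $q_t(\delta)<\alpha/11$. For such a round, let $\theta_t$ be the largest point of $[-\delta,\delta]$ at which $q_t=1/2$. Put $w=\sqrt{\ell/(16\alpha T)}$. For $\theta\in[-\delta,\delta]$ within $w$ of $\theta_t$, the divergence between the laws of the histories is at most $8\alpha Tw^2=\ell/2$. By (16),

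$$q_t(\theta)\ge\alpha/(4e)>\alpha/11.$$

Hence $\theta_t+w<\delta$, and $\alpha/11\le q_t\le1/2$ on $[\theta_t,\theta_t+w]$. By (6), round $t$ costs at least $1/88$ throughout this interval. Integrating the ex-ante regret over $\theta\in[-\delta,\delta]$ gives $2\delta\bar r\ge Tw/352$, which proves (2).

Since $\bar r\ge r$, (2) implies $\bar r\gtrsim\min\{T,T^{3/4}(\ell/\alpha)^{1/4}\}$.

### D.2 The dependence on the number of arms

Let $\lambda=\log(eT/K)$ and $\delta=\min\{1/4,\sqrt{K\lambda/(128\alpha T)}\}$. To complete the proof of (3), it suffices to show that $\bar r\ge\delta T/8$.

Start from one safe arm and $K-1$ arms $\nu^{-\delta}$. We may assume that the usual regret on this instance is at most $\delta T/4$. The expected number of risky pulls is then at most $T/4$. Thus at least $T/2$ rounds pull the safe arm with probability at least $1/2$, and some risky arm $k$ has $\mathbb EN_k(T)\le T/(2K)$.

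Replace arm $k$ with $\nu^\delta$. The divergence from the old law of the history to the new one is at most $16\alpha\delta^2T/K\le\lambda/8$. By (16), in the new instance those rounds satisfy

$$q_t\ge\tfrac14e^{-\lambda/4}\ge2\alpha\delta.$$

The last step uses $(\alpha\delta)^2\le e\lambda e^{-\lambda}/128\le e^{-\lambda/2}/64$.

The safe arm now has gap $\delta$. By (6), each of those rounds costs at least

$$q_t\delta+\tfrac18\min\{2\delta,\ 1-q_t\}\ge\delta/4.$$

Hence $\bar r\ge\delta T/8$. ∎

## E Auxiliary results

### E.1 Proof of Lemma 2

Let $p=F_k(y)$. The sequence $(F_{k,n}(y))_n$ is a reverse martingale. By Doob's inequality, the probability that it reaches a level $a>p$ at some $n\ge m$ is at most $e^{-m\,\mathrm{kl}(a,p)}$. The same bound holds for falling to a level $a<p$.

If $p\le\alpha$, the event $D_{k,m}(y)>x$ requires either rising above $p+\alpha x$, with $p+\alpha x<\alpha$, or falling below $p-\alpha x$. In both cases the divergence is at least $\alpha x^2/2$.

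If $p>\alpha$, the event requires falling below $\alpha-\alpha x$, and

$$\mathrm{kl}(\alpha-\alpha x,p)\ge\mathrm{kl}(\alpha-\alpha x,\alpha)\ge\alpha x^2/2.$$

So $\mathbb P(D_{k,m}(y)>x)\le2e^{-\alpha mx^2/2}$ in all cases, which gives

$$\mathbb Ee^{\alpha mD_{k,m}(y)^2/4}\le1+\int_0^\infty2e^{u}e^{-2u}\,du=3.$$

The bound for $D_{k,m}$ follows from Jensen's inequality in $y$. ∎

### E.2 Sublinear regret for the mean-variance criterion

We justify Remark 1 in the setting of the claimed lower bound, which has two arms and full information. The score of a distribution is $\lambda\cdot\text{mean}-\text{variance}$, for a fixed $\lambda$. The regret sums, over the rounds, the difference between the best score and the score of the law of $X_t$. Assume that the fourth moments are bounded by a constant, as they are in the instances of Vakili et al. (2019).

Let $D$ be the score of arm 1 minus that of arm 2. Let $\hat D_j$ be its plug-in estimate from the first $2^j$ rounds, so that $\mathbb E|\hat D_j-D|=O(2^{-j/2})$. For $2^j<t\le2^{j+1}$, pull arm 1 if and only if

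$$\hat D_j>2^{-5j/4}(t-2^j).$$

The same rule with $D$ in place of $\hat D_j$ is deterministic and loses at most $2^{-j/4}$ per round. The two rules differ in at most $1+2^{5j/4}|\hat D_j-D|$ rounds of the epoch. The score of a mixture of the two arms is Lipschitz in the mixing weight, uniformly over the class. Epoch $j$ therefore costs $O(2^{3j/4})$, and the total regret is $O(T^{3/4})$. ∎
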